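\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}{Remark}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{asmp}{Assumption}[section]
\DeclareMathOperator{\tr}{tr}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bigav}[1]{\bigl\langle #1\bigr\rangle}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{\LARGE \bf Exact Error Exponents for Data-Driven Fault Isolation\\ in Linear Systems with Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how reliably actuator and sensor faults can be isolated when neither the fault signal nor the plant is known. The plant lies in a given compact class of stable linear systems with Gaussian input and noise. The fault is any deterministic signal whose power lies in a given range and whose peak obeys a mild bound. The classifier receives $N$ healthy samples and a window of length $L$. For every ratio $N/L$, we characterize exactly the exponential rates at which the worst-case error probabilities can decay, and show that quadratic statistics attain them. For a known plant, two single faults and a large upper power limit, the best rate has a water-filling form, provided the fault subsystem has no zero on the unit circle. For weak faults, the data are worth a known model with a window of length $NL/(N+L)$, and in general no more. Finally, classification by the smallest angle to a fault dictionary can lose an arbitrarily large factor in the rate.
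\end{abstract}

\section{INTRODUCTION}
A monitoring system that has raised an alarm must next name the component that failed. This task, \emph{fault isolation} (FI), is carried out on noisy measurements, without knowledge of the fault waveform, and often without a plant model. Its users need to know how often the answer will be wrong, and how much data it takes to make errors rare.

Parity-space methods remove the known input and the unknown state from a window of measurements~\cite{chow}, and they can be designed from fault-free records~\cite{ding}. Sheikhi et al.~\cite{source} attach a subspace, called a dictionary, to each actuator and sensor, and select the one that makes the smallest angle with the residual. They relate the noise-free ambiguities of this rule to transmission zeros and leave the noisy case open.

Existing statistical results cover parts of that question. Distinguishability indices~\cite{eriksson} assume a known model and a given fault profile. The bounds in~\cite{huang,lodhi} relate the errors of particular subspace classifiers to principal angles. Recent work treats the effect of noisy training data on a detector~\cite{li} and the error rate of a test between specified models~\cite{penacho}. Exact exponents are classical for two known Gaussian processes~\cite{kazakos}, and are known for some uncertainty classes of spectra~\cite{zhang}. For deterministic signals in white noise, sharp minimax detection results appear in~\cite{ermakov,ingster}. Closest in method are the quadratic detectors of Juditsky and Nemirovski~\cite{jn}, which bound the error through a convex relaxation. To our knowledge, the best error exponent in FI has not been found before, even for a known plant. The obstacle is that the faults of a given power form a nonconvex set whose dimension grows with the window and whose convex hull contains the zero signal.

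\textbf{Contributions}: Under Assumptions~\ref{as:plant} and~\ref{as:data}, we show that a relaxation to power spectra loses nothing in the exponent.
\begin{itemize}
\item Theorem~\ref{thm:main} characterizes all achievable exponents that vary continuously with the plant. It covers every ratio $N/L$, simultaneous faults and detection.
\item Theorem~\ref{thm:water} solves the problem for a known plant and two single faults without unit-circle zeros, as the upper power limit grows. Corollary~\ref{cor:zeros} shows that, for single faults, only zeros on the unit circle can prevent exponential reliability.
\item Theorem~\ref{thm:weak} gives the sharp price of not knowing the plant when faults are weak.
\item Proposition~\ref{prop:angle} bounds the performance of the classifier in~\cite{source}.
\end{itemize}
Besides the detectors of~\cite{jn}, we use tournaments of pairwise tests~\cite{birge} and change-of-measure arguments, as in the theory of exponents for finite alphabets~\cite{gutman,tuncel}.

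\textbf{Notation}. A \emph{symbol} is a bounded measurable matrix function of the frequency $\omega$ with $X(-\omega)=\overline{X(\omega)}$. Transfer functions are evaluated at $z=\mathrm{e}^{\mathrm{i}\omega}$. We write $\av{X}=\frac1{2\pi}\int_{-\pi}^{\pi}X\,d\omega$, and $[X]_\delta$ for the moving average of $X$ over $[\omega-\delta,\omega+\delta]$. On a window of length $L$, $\cT(X)$ is the lower triangular block-Toeplitz matrix of a causal $X$. For continuous $X$, $\cC(X)$ is the real block-circulant matrix with blocks $X(2\pi m/L)$ in the Fourier basis. The range of a matrix is $\mathcal R(\cdot)$.

\section{PROBLEM SETUP}
\subsection{System}
As in~\cite{source}, the plant is in innovation form,
\begin{equation}\label{eq:sys}
\begin{aligned}
x_{k+1}&=Ax_k+B_uu_k+B_ff_k+Ke_k,\\
y_k&=Cx_k+D_uu_k+D_ff_k+e_k .
\end{aligned}
\end{equation}
A \emph{mode} $i$ is a set of faulty channels. Each faulty actuator contributes its column of $(B_u,D_u)$ to $(B_f,D_f)$. Each faulty sensor contributes a zero column to $B_f$ and a unit vector to $D_f$. We fix a set $\cI$ of at least two modes. Modes may overlap, and the empty set is the healthy mode.

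\begin{asmp}\label{as:plant}
The plant $p=(A,B_u,C,D_u,K,\Sigma_e)$ lies in a known compact set $\cP$ on which $A$ and $A-KC$ are Schur and $\Sigma_e\succ0$. The sequences $u_k\sim\mathcal N(0,I)$ and $e_k\sim\mathcal N(0,\Sigma_e)$ are white and mutually independent.
\end{asmp}

Let $w$ stack the samples $(u_k,y_k)\in\mathbb R^q$ of a window. Up to the free response,
\[
w=\cT(H)\xi+\cT(F)f,\quad
H=\begin{bmatrix}I&0\\G_u&G_e\end{bmatrix},\quad F=\begin{bmatrix}0\\G_f\end{bmatrix}.
\]
Here $\xi$ is standard Gaussian, $G_\star=C(zI-A)^{-1}B_\star+D_\star$ for $\star\in\{u,f\}$, and $G_e=(I+C(zI-A)^{-1}K)\Sigma_e^{1/2}$. The impulse responses of $H$, $H^{-1}$ and $F$ decay exponentially, uniformly on $\cP$, and depend continuously on $p$.

\subsection{Error exponents}
Fix $0<\rho<\bar\rho<\infty$ and $\nu\ge0$.
\begin{asmp}\label{as:data}
The classifier receives a healthy record $w^\circ$ of length $N=\lfloor\nu L\rfloor$ and an independent window $w$ of length $L$, both from the same plant. The initial states are unknown vectors of norm at most $L^{1/3}$. The fault is an unknown deterministic sequence that is \emph{admissible}: $\|f_k\|\le L^{1/3}$ for all $k$, and in each faulty channel the power $L^{-1}\sum_k f_{k,c}^2$ lies in $[\rho,\bar\rho]$.
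\end{asmp}

The peak bound keeps the energy from hiding at the ends of the window, where the zero-dynamic inputs of~\cite{source} concentrate when the zeros are off the unit circle.

A \emph{hypothesis} is a pair $h=(p,i)$, and a classifier is any map from $(w^\circ,w)$ to $\cI$. Let $\mathsf P_L(h)$ be the supremum, over admissible faults and initial states, of the probability under $h$ that the classifier does not return $i$.

\begin{dfn}[Achievable profile]
A continuous function $\eta:\cP\times\cI\to\mathbb R$ is \emph{achievable} if, for each $\varepsilon>0$ and all large $L$, some classifier satisfies $\mathsf P_L(h)\le\mathrm e^{-L(\eta(h)-\varepsilon)}$ for every $h$. The largest achievable constant is the \emph{minimax exponent}.
\end{dfn}

A profile may ask for more on easy plants than on hard ones, or trade false alarms against misses.

\section{FAULT ISOLATION SCHEME}
\subsection{Pairwise exponents}
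For $h=(p,i)$, let $\Psi=HH^*$ be the healthy spectrum and $W=\Psi^{-1}$. Let $\cF_i$ be the convex set of continuous fault spectra $\Phi\succ0$ for which the diagonal entries of $\av\Phi$ lie in $(\rho,\bar\rho)$. For $Y\succ0$ and $\Phi\in\cF_i$, define
\begin{equation}\label{eq:J}
\begin{aligned}
M(Y)&=F^*(W-WY^{-1}W)F,\\
J(Y,\Phi)&=\tfrac12\bigav{\log\det(Y\Psi)+\tr M(Y)\Phi}.
\end{aligned}
\end{equation}
In the healthy mode the trace term is absent. The function $J$ is concave in $Y$, affine in $\Phi$, and zero at $Y=W$. It comes from the following identity for $v\sim\mathcal N(\mu,W^{-1})$ and constant matrices $W,Y\succ0$:
\begin{multline}\label{eq:mgf}
-\log\mathbb E\,\mathrm e^{-\frac12v^\top(Y-W)v}=\tfrac12\log\det(YW^{-1})\\
+\tfrac12\mu^\top(W-WY^{-1}W)\mu .
\end{multline}

Take two hypotheses $h_1,h_2$, and mark their quantities with the subscript $j=1,2$. For $\alpha\in(0,1)$ put $\alpha_1=\alpha$ and $\alpha_2=1-\alpha$. A continuous Hermitian symbol $Q$ is \emph{allowed} if
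\[
Y_1:=W_1+\alpha_2Q\succ0,\qquad Y_2:=W_2-\alpha_1Q\succ0 .
\]
With $\Phi=(\Phi_1,\Phi_2)$ and $\bar W=\alpha_1W_1+\alpha_2W_2$, define
\begin{align}
V_\alpha(Q,\Phi)&=\alpha_1J_1(Y_1,\Phi_1)+\alpha_2J_2(Y_2,\Phi_2),\notag\\
E_\alpha&=\sup_{Q\text{ allowed}}\ \inf_{\Phi\in\cF_{i_1}\times\cF_{i_2}}V_\alpha(Q,\Phi),\label{eq:E}\\
R_\alpha&=\tfrac12\textstyle\sum_j\alpha_j\bigav{\log\det(\bar W\Psi_j)}.\label{eq:R}
\end{align}
The number $R_\alpha$ is the value of~\eqref{eq:E} without the fault terms, attained at $Q=W_2-W_1$. It is the usual Chernoff rate between the two healthy laws. Both $E_\alpha$ and $R_\alpha$ are nonnegative, and $R_\alpha=0$ only if $\Psi_1=\Psi_2$. The condition that governs achievability is
\begin{equation}\label{eq:cond}
\sup_{0<\alpha<1}\bigl[\nu R_\alpha+E_\alpha-\alpha_1\eta(h_1)-\alpha_2\eta(h_2)\bigr]\ge0 .
\end{equation}

\subsection{Quadratic classifier}
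To suppress edge effects we taper each record. Let $\ell=\lceil L^{1/4}\rceil$, and let $\Lambda$ multiply sample $k\in\{0,\dots,L-1\}$ by $\min\{1,k/\ell,(L-1-k)/\ell\}$. For the healthy record, $N$ replaces $L$ in this minimum.

\begin{lem}\label{lem:taper}
For a stable $X(z)=\sum_{m\ge0}X_mz^{-m}$,
\begin{align*}
\|\Lambda\cT(X)-\cC(X)\Lambda\|&\le\ell^{-1}\textstyle\sum_m m\|X_m\|,\\
\|\cT(X)-\cC(X)\|_{\mathrm F}&\le\textstyle\sum_m\sqrt m\,\|X_m\|_{\mathrm F}.
\end{align*}
\end{lem}
\begin{proof}
For $X=z^{-m}$, the first matrix has at most one nonzero entry in each row and column, of modulus at most $m/\ell$. The second has at most $m$ nonzero entries, of modulus one. Sum over $m$.
\end{proof}

\begin{prop}\label{prop:ach}
If~\eqref{eq:cond} holds for all $h_1,h_2$ with different modes, then $\eta$ is achievable.
\end{prop}
\begin{proof}
Fix $\varepsilon>0$ and a pair $h_1,h_2$, and write $\eta_j=\eta(h_j)$. By~\eqref{eq:cond}, there are $\alpha$ and an allowed $Q$ such that
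\[
a_j:=\tfrac\nu2\av{\log\det(\bar W\Psi_j)}+\inf_{\Phi_j}J_j(Y_j,\Phi_j)
\]
satisfy $\sum_j\alpha_j(a_j-\eta_j)>-\varepsilon$. Define
\[
T(v^\circ,v)=\tfrac12v^\top\cC(Q)v+\tfrac12v^{\circ\top}\cC(W_2-W_1)v^\circ
\]
and $\tau=(a_1-\eta_1)-(a_2-\eta_2)$. The test prefers $h_1$ if $T(\Lambda w^\circ,\Lambda w)\ge\tau L$, and $h_2$ otherwise. Note that $a_1-\alpha_2\tau>\eta_1-\varepsilon$ and $a_2+\alpha_1\tau>\eta_2-\varepsilon$.

(Circulant data): Let $v=\cC(H_1)\tilde\xi+\cC(F_1)f$ and $v^\circ=\cC(H_1)\tilde\xi^\circ$, with independent standard Gaussian $\tilde\xi,\tilde\xi^\circ$ and admissible $f$. Apply~\eqref{eq:mgf} in the Fourier basis. The determinants give Riemann sums. The term in $f$ is $L/2$ times the integral of $M_1(Y_1)$ against the periodogram measure of $f$. This measure is a weak limit of elements of $\cF_{i_1}$, and $M_1(Y_1)$ is continuous. Hence $\mathbb E\,\mathrm e^{-\alpha_2T(v^\circ,v)}\le\mathrm e^{-La_1+o(L)}$, uniformly in $f$. Markov's inequality gives
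\begin{equation}\label{eq:circ}
\mathbb P\bigl(T(v^\circ,v)<(\tau+\varepsilon)L\bigr)\le\mathrm e^{-L(\eta_1-2\varepsilon)+o(L)} .
\end{equation}

(Actual data): Let the true hypothesis be $(p,i_1)$, and let $\xi$ now collect the noise of both records. Choose $b$ with $\mathbb P(\|\xi\|^2>bL)\le\mathrm e^{-L\max\eta}$. Let $\xi'$ be an independent copy of $\xi$, and put $\zeta=(I-\Lambda^2)^{1/2}\xi'$. Then $\Lambda\xi+\zeta$ is standard Gaussian, and we use it as $(\tilde\xi^\circ,\tilde\xi)$. The event $\|\zeta\|^2\le2\,\mathbb E\|\zeta\|^2=O(\ell)$ is independent of the data and has probability at least $1/2$. The peak bound gives $\|f-\Lambda f\|^2=O(\ell L^{2/3})=o(L)$, and the free responses have norm $O(L^{1/3})$.

When $\|\xi\|^2\le bL$ and $\zeta$ obeys its bound, Lemma~\ref{lem:taper} therefore gives
\[
\|(\Lambda w^\circ,\Lambda w)-(v^\circ,v)\|\le(\delta(p)+o(1))\sqrt L,
\]
where $\delta(p)\to0$ as $p\to p_1$. Both vectors have norm $O(\sqrt L)$. So for $p$ near $p_1$ and large $L$, their values of $T$ differ by less than $\varepsilon L$. The probability of preferring $h_2$ is then at most $\mathrm e^{-L\max\eta}$ plus twice~\eqref{eq:circ}. By continuity of $\eta$, this is at most $\mathrm e^{-L(\eta(p,i_1)-3\varepsilon)}$ on a neighborhood of $p_1$, for all large $L$. The same argument with $\mathbb E\,\mathrm e^{\alpha_1T}$ applies near $h_2$.

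(Tournament): For each pair of modes, finitely many of these product neighborhoods cover $\cP\times\cP$. By the Lebesgue number lemma, $\cP$ has a finite partition such that every product of two cells lies in one of them. Call a cell together with a mode a \emph{candidate}. Compare each two candidates with different modes by one test valid on their cells. Return the mode of a candidate that wins all its comparisons, and any mode if there is no such candidate. Two such winners have the same mode, so an error requires the true candidate to lose a comparison. The number of comparisons does not depend on $L$, and a union bound completes the proof.
\end{proof}

\section{FAULT DISCERNIBILITY UNDER NOISE}
We now show that no classifier does better. The idea is to find one Gaussian law of the data that both hypotheses imitate with probability larger than $\eta$ permits.

\subsection{Auxiliary laws}
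An \emph{auxiliary law} for $h=(p,i)$ consists of continuous positive definite symbols $S^\circ$ and
\[
\Gamma=\begin{bmatrix}S&\tilde F\Phi\\ \Phi\tilde F^*&\Phi\end{bmatrix},\qquad\Phi\in\cF_i .
\]
Under this law, $w^\circ\sim\mathcal N(0,\cC(S^\circ))$ is independent of $(w,f)\sim\mathcal N(0,\cC(\Gamma))$. Let $U=S-\tilde F\Phi\tilde F^*$ and $d(X)=\frac12\av{\tr WX-q-\log\det WX}$. The \emph{cost} of the law is
\begin{equation}\label{eq:cost}
I=\nu d(S^\circ)+d(U)+\tfrac12\bigav{\tr W(\tilde F-F)\Phi(\tilde F-F)^*}.
\end{equation}
It is nonnegative. It is also convex in $(S^\circ,\Gamma)$, because its trace terms add up to a linear function and the Schur complement $U$ is concave in $\Gamma$. Auxiliary laws for $h_1$ and $h_2$ are \emph{matched} if they share $S^\circ$ and $S$.

\begin{lem}\label{lem:change}
Let $\mathcal B_L$ be events about the data whose probabilities under an auxiliary law of cost $I$ stay bounded away from zero along a sequence $L\to\infty$. Then for these $L$, when large, some admissible fault gives $\mathbb P(\mathcal B_L)\ge\mathrm e^{-LI-o(L)}$ under $h$ with zero initial states.
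\end{lem}
\begin{proof}
Let $\mathbb Q$ be the auxiliary law. Let $\mathbb P$ draw $f$ from the same marginal and then generate the data from~\eqref{eq:sys}. The window contributes to $\log(d\mathbb Q/d\mathbb P)$ the amount
\begin{multline*}
\tfrac12\|\cT(H^{-1})w-\cT(H^{-1}F)f\|^2+L\log|\det H(\infty)|\\
-\tfrac12\|\cC(U)^{-1/2}(w-\cC(\tilde F)f)\|^2-\tfrac12\log\det\cC(U).
\end{multline*}
Since $H$ and $H^{-1}$ are stable, Jensen's formula gives $\log|\det H(\infty)|=\frac12\av{\log\det\Psi}$. By Lemma~\ref{lem:taper}, replacing $\cT$ by $\cC$ changes the first vector by a term that is bounded in mean square. The resulting quadratic forms have variance $O(L)$, and their means are Riemann sums. The healthy record is handled in the same way. Thus $L^{-1}\log(d\mathbb Q/d\mathbb P)\to I$ in $\mathbb Q$-probability.

The powers of $f$ converge in probability to the diagonal of $\av\Phi$, and its peak is $O(\sqrt{\log L})$. So $f$ is admissible with $\mathbb Q$-probability tending to one. It follows that $\mathbb P(\mathcal B_L,\ f\text{ admissible})\ge\mathrm e^{-LI-o(L)}$. Some admissible $f$ does at least as well as this average.
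\end{proof}

\begin{lem}\label{lem:match}
Suppose that $h_1,h_2$ have different modes and admit matched laws with costs $I_1<\eta(h_1)$ and $I_2<\eta(h_2)$. Then $\eta$ is not achievable.
\end{lem}
\begin{proof}
The data have the same distribution under both laws. For each $L$, a classifier therefore fails to return $i_j$ with probability at least $1/2$ for some $j$. One value of $j$ occurs infinitely often. Apply Lemma~\ref{lem:change} to it.
\end{proof}

\subsection{Exact characterization}
The next two lemmas turn the optimization~\eqref{eq:E} into a pair of matched laws.

\begin{lem}\label{lem:minimax}
$E_\alpha=\inf_\Phi\sup_QV_\alpha(Q,\Phi)$, where $Q$ ranges over allowed symbols.
\end{lem}
\begin{proof}
Only ``$\ge$'' needs proof. For $\beta\in(0,1)$, let $\mathcal Q$ be the set of measurable Hermitian symbols with $Y_j\succeq\beta W_j$ for $j=1,2$. It is convex, bounded and closed in $L^2$, hence weakly compact. On $\mathcal Q$, the function $V_\alpha$ is concave and norm continuous in $Q$, hence weakly upper semicontinuous. It is affine and continuous in $\Phi$. Sion's theorem~\cite{sion} allows supremum and infimum to be exchanged when a function is concave and upper semicontinuous on a compact convex set in one variable, and convex and lower semicontinuous on a convex set in the other. Thus $\inf_\Phi\max_{\mathcal Q}V_\alpha=\max_{\mathcal Q}\inf_\Phi V_\alpha$.

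For $Q\in\mathcal Q$ and small $\delta$, the symbol $[Q]_\delta$ is allowed. Its matrices $Y_j'$ equal $[Y_j]_\delta+o(1)$, uniformly in $\omega$. Concavity of $\log\det Y$ and of $-Y^{-1}$, with uniform continuity of $W_j$ and $F_j$, gives
\begin{align*}
\av{\log\det Y_j'}&\ge\av{\log\det Y_j}-o(1),\\
M_j(Y_j')&\succeq[M_j(Y_j)]_\delta-o(1)I .
\end{align*}
So $V_\alpha([Q]_\delta,\Phi)\ge V_\alpha(Q,[\Phi]_\delta)-o(1)$, uniformly in $\Phi$. Averaging preserves $\cF_i$, and therefore $\max_{\mathcal Q}\inf_\Phi V_\alpha\le E_\alpha$.

Finally, if $Q$ is allowed, then $(1-\beta)Q\in\mathcal Q$ and, by concavity, $V_\alpha((1-\beta)Q,\Phi)\ge(1-\beta)V_\alpha(Q,\Phi)$. Hence $\inf_\Phi\sup_QV_\alpha\le E_\alpha/(1-\beta)$. Let $\beta\to0$.
\end{proof}

\begin{lem}\label{lem:kkt}
For all $\alpha\in(0,1)$ and $\varepsilon>0$, there are matched laws with $\alpha_1I_1+\alpha_2I_2\le\nu R_\alpha+E_\alpha+\varepsilon$.
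\end{lem}
\begin{proof}
By Lemma~\ref{lem:minimax}, choose $\Phi$ with $\sup_QV_\alpha(Q,\Phi)\le E_\alpha+\varepsilon$. At each frequency, maximize the integrand of $V_\alpha$ over the bounded set where $Y_1,Y_2\succ0$. The integrand is strictly concave and tends to $-\infty$ at the boundary. So the maximizer is unique, interior and continuous in $\omega$, and it defines an allowed $Q$. With $\tilde F_j=Y_j^{-1}W_jF_j$, stationarity reads
\begin{equation}\label{eq:kkt}
Y_1^{-1}+\tilde F_1\Phi_1\tilde F_1^*=Y_2^{-1}+\tilde F_2\Phi_2\tilde F_2^* .
\end{equation}
Call this matrix $S$, and set $S^\circ=\bar W^{-1}$. These are matched laws with $U_j=Y_j^{-1}$. Substitution in~\eqref{eq:cost} gives
\[
I_j=\nu d_j(S^\circ)+J_j(Y_j,\Phi_j)-\tfrac12\av{\tr(Y_j-W_j)S}.
\]
Now $\sum_j\alpha_j(Y_j-W_j)=0$ and $\sum_j\alpha_jd_j(S^\circ)=R_\alpha$. Hence $\sum_j\alpha_jI_j=\nu R_\alpha+V_\alpha(Q,\Phi)$.
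\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Under Assumptions~\ref{as:plant} and~\ref{as:data}, a continuous profile $\eta$ is achievable if and only if~\eqref{eq:cond} holds for every two hypotheses with different modes. In particular, the minimax exponent equals
\begin{equation}\label{eq:minimax}
\inf_{\substack{p_1,p_2\in\cP\\ i_1\ne i_2}}\ \sup_{0<\alpha<1}\,(\nu R_\alpha+E_\alpha).
\end{equation}
Every achievable profile is approached by a tournament of quadratic tests whose number does not depend on $L$.
\end{thm}
\begin{proof}
Sufficiency and the last statement are Proposition~\ref{prop:ach}. Suppose that~\eqref{eq:cond} fails for some pair, with supremum at most $-3\varepsilon<0$. By Lemma~\ref{lem:kkt}, every $\alpha\in(0,1)$ admits matched laws with
\begin{equation}\label{eq:below}
\textstyle\sum_j\alpha_jI_j\le\sum_j\alpha_j\eta_j-2\varepsilon .
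\end{equation}
Matched laws form a convex set in the variables $(S^\circ,\Gamma_1,\Gamma_2)$, and the costs are convex. So the set of vectors in $\mathbb R^2$ that dominate some $(I_1,I_2)$ is convex.

Suppose that this set misses the quadrant $\{x: x_j<\eta_j-\varepsilon,\ j=1,2\}$. A separating line then gives weights $\beta_j\ge0$, summing to one, with $\sum_j\beta_jI_j\ge\sum_j\beta_j\eta_j-\varepsilon$ for all matched laws. Put $\alpha_j=(1-\delta)\beta_j+\delta/2$. Since $I_j\ge0$, we obtain $\sum_j\alpha_jI_j\ge\sum_j\alpha_j\eta_j-\varepsilon-O(\delta)$ for all matched laws. For small $\delta$ this contradicts~\eqref{eq:below}.

Hence some matched laws have $I_j<\eta_j$ for both $j$, and Lemma~\ref{lem:match} applies. Taking $\eta$ constant gives~\eqref{eq:minimax}.
\end{proof}

\begin{rmk}
The proofs use only that $H$, $H^{-1}$ and $F$ are stable, rational and continuous in $p$. Colored inputs and stable feedback loops with this property are covered by redefining $H$ and $F$.
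\end{rmk}

\section{EXPLICIT LIMITS}
\subsection{Known plant}
Let $E(p)$ be the minimax exponent of the class $\{p\}$. Here $R_\alpha=0$, and we may whiten the data. Replace $Q$ by $H^*QH$, and put $X_j=H^*Y_jH$, so that $X_1=I+\alpha_2Q$ and $X_2=I-\alpha_1Q$. Then $M_j=g_j^*(I-X_j^{-1})g_j$ with $g_j=H^{-1}F_j$. The input rows of $g_j$ are zero, and its output rows are
\[
\Sigma_e^{-1/2}\bigl[C(zI-A+KC)^{-1}(B_f-KD_f)+D_f\bigr].
\]

Consider two single channels such that $[g_1\ g_2]$ has rank two on the unit circle. Equivalently, their fault subsystem is left invertible and has no transmission zero there. Let $\theta(\omega)$ be the angle between the complex lines spanned by $g_1$ and $g_2$, and let $\Pi_j$ be the orthogonal projectors onto these lines. Write $s=\sin^2\theta$ and $c=\cos^2\theta$. Given $\alpha$ and levels $0<\lambda_j<\min_\omega\|g_j\|^2$, consider the following inequalities at each frequency, for $\{j,l\}=\{1,2\}$:
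\begin{equation}\label{eq:weights}
t_j\ge\frac{\lambda_j}{\alpha_l(\|g_j\|^2-\lambda_j)}+\frac{c\,t_l}{1-\alpha_lst_l},\quad 0\le t_l<\frac1{\alpha_ls}.
\end{equation}
Call $(\alpha,\lambda)$ \emph{feasible} if they have a strict solution at every frequency. The lower bound on $t_j$ is nondecreasing in $t_l$, so there is then a least solution $(t_1,t_2)$. It meets both lower bounds with equality, and is thus found from a quadratic equation. Using this solution, define
\begin{equation}\label{eq:water}
E^\infty=\sup_{\text{feasible}}\ \frac12\sum_j\alpha_j\Bigl(\lambda_j\rho+\Bigl\langle\log\frac{1-\alpha_lst_l}{1-\lambda_j/\|g_j\|^2}\Bigr\rangle\Bigr).
\end{equation}

\begin{thm}\label{thm:water}
For a known plant and these two modes, $0<E^\infty\le E(p)$ for every $\bar\rho$, and $E(p)\le(1+O(1/\bar\rho))E^\infty$ as $\bar\rho\to\infty$. The exponent $E^\infty$ is approached by tests that apply $Q=t_1\Pi_1-t_2\Pi_2$ to the normalized innovations.
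\end{thm}
\begin{proof}
(One frequency): Maximize $\sum_j\alpha_j\log\det X_j$ over $Q$, subject to $X_j\succ0$ and $g_j^*(I-X_j^{-1})g_j\ge\lambda_j>0$. Suppose that the constraints are strictly feasible. Then there are multipliers $\phi_j\ge0$ for which $X_j^{-1}+\phi_jX_j^{-1}g_jg_j^*X_j^{-1}$ is the same for both $j$. Inverting gives $X_1-t_1\Pi_1=X_2-t_2\Pi_2$ with $t_j\ge0$. So the maximizer has the form $Q=t_1\Pi_1-t_2\Pi_2$.

For such $Q$, let $\hat g_j=g_j/\|g_j\|$. A $2\times2$ Schur complement gives
\begin{align*}
\frac1{\hat g_j^*X_j^{-1}\hat g_j}&=1+\alpha_lt_j-\frac{\alpha_lc\,t_l}{1-\alpha_lst_l},\\
\det X_j&=\frac{1-\alpha_lst_l}{\hat g_j^*X_j^{-1}\hat g_j}.
\end{align*}
The constraints thus become~\eqref{eq:weights}. Applying this with slightly larger levels shows that the two notions of strict feasibility agree.

The derivative of the objective in $t_j$ is $\alpha_1\alpha_2\,\hat g_j^*(X_j^{-1}-X_l^{-1})\hat g_j$. It is negative on the convex feasible set, because $\hat g_j^*X_j^{-1}\hat g_j<1$ and $\alpha_1X_1^{-1}+\alpha_2X_2^{-1}\succeq I$. The least solution is therefore optimal, and its determinants are the ratios in~\eqref{eq:water}. By strict concavity and strict feasibility, it is continuous in $\omega$. This proves $E^\infty\le E(p)$ and the last statement.

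(All frequencies): For any $\alpha$ and allowed $Q$, put $\lambda_j=\min_\omega M_j$. Then $\inf_\Phi V_\alpha$ equals
\[
V=\tfrac12\textstyle\sum_j\alpha_j\bigl(\min\{\lambda_j\rho,\lambda_j\bar\rho\}+\av{\log\det X_j}\bigr).
\]
We have $\sum_j\alpha_j\log\det X_j\le0$ and $\lambda_j\le\max_\omega\|g_j\|^2$. Hence $V\ge0$ forces $\alpha_j\lambda_j\ge-O(1/\bar\rho)$.

In the variables $(\alpha_j,\alpha_jX_j,\alpha_j\lambda_j)$, the constraints are convex and the objective $\sum_j\alpha_j(\lambda_j\rho+\av{\log\det X_j})$ is concave, by the perspective construction. Take as a reference point $\alpha=\frac12$ and $Q=2\sigma(\Pi_1-\Pi_2)$, with a small constant $\sigma>0$. There
\begin{equation}\label{eq:sym}
M_j=\frac{\|g_j\|^2s\sigma(1-\sigma)}{1-s\sigma^2},\qquad\det X_j=1-s\sigma^2 .
\end{equation}
This point is strictly feasible for levels of order $\sigma$ and has a positive objective, so $E^\infty>0$. Mixing it into the given point with a weight $\beta=O(1/\bar\rho)$ makes both levels positive and the constraints strict. Thus $E^\infty\ge(1-\beta)V$.
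\end{proof}

The optimal weights raise the sensitivity $M_j$ to the same level $\lambda_j$ at all frequencies, so a fault gains nothing by choosing its spectrum. Two scalar residual filters suffice for each pair of channels.

Suppose now that $\|g_1\|=\|g_2\|=:g$ at every frequency. By symmetry and concavity we may take $\alpha=\frac12$, $\lambda_j=\lambda$ and $t_j=2\sigma$. The supremum of $M_j$ in~\eqref{eq:sym} over $\sigma\in(0,1)$ is $g^2(1-\cos\theta)/2$. Hence
\begin{equation}\label{eq:equal}
E^\infty=\tfrac12\sup_{0<\lambda<\lambda^*}\bigl[\lambda\rho+\av{\log(1-s\sigma_\lambda^2)}\bigr],
\end{equation}
where $\lambda^*=\min_\omega g^2(1-\cos\theta)/2$, and $\sigma_\lambda$ is the smaller root of $(g^2-\lambda)s\sigma^2-g^2s\sigma+\lambda=0$. Since $\sigma_\lambda=\lambda/(g^2s)+O(\lambda^2)$,
\begin{equation}\label{eq:limits}
E^\infty\sim\frac{\rho^2}{8\av{1/(g^4s)}}\ \ (\rho\to0),\quad E^\infty\sim\frac{\lambda^*\rho}2\ \ (\rho\to\infty).
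\end{equation}
Weak faults are governed by an average over frequencies, and strong faults by the worst frequency.

\begin{cor}\label{cor:zeros}
Let $\cI$ consist of the healthy mode and some single channels. Then $E(p)>0$ for all $\bar\rho$ if and only if every fault subsystem with one or two of these channels has full column rank on the unit circle.
\end{cor}
\begin{proof}
For sufficiency, use Theorem~\ref{thm:water} for two channels. For one channel against the healthy mode, use $\alpha=\frac12$ and $Q=2\sigma\Pi_1$ with small $\sigma$.

If the rank drops at $\omega_0$, then either some $g_1(\omega_0)$ is zero, or $g_1(\omega_0)$ and $g_2(\omega_0)$ are nonzero and parallel. In the first case let mode $2$ be healthy. For large $\bar\rho$, concentrate the fault spectra at $\pm\omega_0$ so that $g_1\Phi_1g_1^*-g_2\Phi_2g_2^*\to0$ weakly. The tangent at $Q=0$ gives $V_\alpha\le\frac12\alpha_1\alpha_2\av{\tr Q(g_1\Phi_1g_1^*-g_2\Phi_2g_2^*)}$. Hence $E_\alpha=0$ for all $\alpha$.
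\end{proof}

\subsection{The value of healthy data}
We return to a general class $\cP$ and general modes. The spectrum $\Psi$ determines $G_u$, and hence every $F$. Plants with the same $\Psi$ thus have the same exponents.

\begin{prop}\label{prop:large}
Every continuous profile with $\eta(p,i)<E(p)$ for all $(p,i)$ is achievable once $\nu$ is large enough.
\end{prop}
\begin{proof}
The pairs with $\sup_\alpha[E_\alpha-\sum_j\alpha_j\eta(h_j)]>0$ form an open set, since this is a supremum of continuous functions. That set contains all pairs with $\Psi_1=\Psi_2$. On its compact complement, $R_{1/2}$ has a positive minimum. So~\eqref{eq:cond} holds everywhere for large $\nu$.
\end{proof}

For weak faults the dependence on $\nu$ is explicit. Let $\|X\|_p^2=\av{\tr(WX)^2}$, and define
\[
\kappa(p)=\tfrac1{16}\min_{i_1\ne i_2}\ \inf_\Phi\ \|F_1\Phi_1F_1^*-F_2\Phi_2F_2^*\|_p^2 .
\]
We keep $\kappa$ fixed and scale the power range to $[\gamma\rho,\gamma\bar\rho]$.

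\begin{thm}\label{thm:weak}
Fix $\nu>0$ and let $\gamma\to0$.
\begin{enumerate}
\renewcommand{\labelenumi}{(\roman{enumi})}
\item $E(p)=(\kappa(p)+o(1))\gamma^2$.
\item If $\varphi$ is continuous and $\varphi(p)<\frac\nu{1+\nu}\kappa(p)$ on $\cP$, then the profile $\gamma^2\varphi$ is achievable for all small $\gamma$.
\item For every $p$, every $\varepsilon>0$ and all small $\gamma$, there is a class of two plants whose minimax exponent is at most $(\frac\nu{1+\nu}\kappa(p)+\varepsilon)\gamma^2$. These plants may have higher order than $p$, but they share its $G_u$, and their spectra are within $O(\gamma)$ of its spectrum.
\end{enumerate}
\end{thm}
\begin{proof}
Write $\Omega_j=F_j\Phi_jF_j^*$ with unscaled $\Phi_j$, and $\Omega=\Omega_1-\Omega_2$.

(Lower bounds): If (ii) fails, then some pairs violate~\eqref{eq:cond} along a sequence $\gamma\to0$. Pass to a subsequence on which the modes are fixed and the plants converge. The violation gives $R_{1/2}=O(\gamma^2)$, so the two limits have the same spectrum $\Psi$. Let $p$ be either limit.

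Fix a continuous Hermitian $Z$. Taylor expansion at $\alpha=\frac12$ and $Q=\gamma Z$ gives, uniformly in $\Phi$,
\begin{multline*}
V_{1/2}=\tfrac\gamma8\av{\tr Z(\Psi_1-\Psi_2)}+\tfrac{\gamma^2}8\av{\tr Z\Omega}\\
-\tfrac{\gamma^2}{16}\av{\tr(Z\Psi)^2}+o(\gamma^2).
\end{multline*}
Bound $R_{1/2}$ from below by the same expansion without faults, at $Q=-\gamma Z/\nu$. The terms in $\Psi_1-\Psi_2$ cancel in $\nu R_{1/2}+E_{1/2}$. Therefore
\begin{multline}\label{eq:weak}
\liminf\gamma^{-2}(\nu R_{1/2}+E_{1/2})\\
\ge\tfrac18\inf_\Phi\av{\tr Z\Omega}-\tfrac{1+\nu}{16\nu}\av{\tr(Z\Psi)^2},
\end{multline}
where $\Omega$ is now formed with the limit plant.

Let $\Omega_\star$ minimize $\|\cdot\|_p$ over the $L^2$ closure of the convex set of all $\Omega$. Then $Z_\star=W\Omega_\star W$ satisfies $\av{\tr Z_\star\Omega}\ge\|\Omega_\star\|_p^2$ for every $\Omega$. Since $F_j$ is Lipschitz and $Z_\star$ is integrable, $F_j^*[Z_\star]_\delta F_j-[F_j^*Z_\star F_j]_\delta\to0$ uniformly as $\delta\to0$. Averaging preserves $\cF_i$, so $\inf_\Phi\av{\tr[Z_\star]_\delta\Omega}\ge\|\Omega_\star\|_p^2-o(1)$. Also $[Z_\star]_\delta\to Z_\star$ in $L^2$.

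Take $Z=\frac\nu{1+\nu}[Z_\star]_\delta$ and let $\delta\to0$. The right side of~\eqref{eq:weak} becomes at least $\frac\nu{1+\nu}\kappa(p)$. This exceeds $\varphi$ at both limits and contradicts the violation. With a single plant, no healthy record and $Z=[Z_\star]_\delta$, the same computation proves the lower bound in (i).

(Upper bounds): Choose modes and trigonometric polynomials $\Phi_j$ that nearly attain $\kappa(p)$. For $\beta\in[0,1]$, set
\[
\Psi_1=\Psi+\beta\gamma\Omega_2,\qquad\Psi_2=\Psi+\beta\gamma\Omega_1 .
\]
Only the spectrum of the output noise is changed, and it remains rational and positive definite. By spectral factorization, $\Psi_1$ and $\Psi_2$ belong to plants that satisfy Assumption~\ref{as:plant} and have the same $G_u$.

Take the matched laws with fault spectra $\gamma\Phi_j$, $\tilde F_j=F_j$, $S^\circ=\frac12(\Psi_1+\Psi_2)$ and $S=S^\circ+\frac\gamma2(\Omega_1+\Omega_2)$. Then $S^\circ-\Psi_j=\pm\beta\gamma\Omega/2$ and $U_j-\Psi_j=\mp(1-\beta)\gamma\Omega/2$. Expanding~\eqref{eq:cost} gives
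\[
I_j=\tfrac{\gamma^2}{16}\bigl(\nu\beta^2+(1-\beta)^2\bigr)\|\Omega\|_p^2+O(\gamma^3).
\]
By Lemma~\ref{lem:match}, the minimax exponent is at most $\max_jI_j$. The choice $\beta=0$ completes (i), and $\beta=1/(1+\nu)$ gives (iii).
\end{proof}

Since $L\nu/(1+\nu)\approx NL/(N+L)$, the shorter record limits the reliability. Part (iii) shows why: a change in the noise can absorb part of the fault, and only the healthy record can expose that change.

\subsection{The angle classifier}
The rule in~\cite{source} forms the residual $\mathcal K^y_L(y-\cT(G_u)u)$, where the rows of $\mathcal K_L^y$ span the left nullspace of the observability matrix $\mathcal O_L$. It selects the dictionary $\mathcal K_L^y\cT(G_f)$ onto whose range the residual has the largest projection. The outcome depends on the basis $\mathcal K_L^y$, so we consider two natural choices. We give the rule the exact plant and use the two channels of Theorem~\ref{thm:water}. Let $\tilde\Pi_j(\omega)$ project onto the unwhitened signature $G_{f,j}(\omega)$.

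\begin{prop}\label{prop:angle}
(i) Let $\mathcal K^y_L$ have orthonormal rows, and let $b=\av{\tr G_eG_e^*(\tilde\Pi_1-\tilde\Pi_2)}$ be nonzero. For small $\rho$, the worst-case error probability tends to one as $L\to\infty$.

(ii) Let $\mathcal K^y_L$ make the residual noise white. Put $\chi=\min_\omega\|g_1\|^2s$ and $\sigma_0=\rho\chi/(2\av s)$. If $\sigma_0<1$, the exponent of the worst-case error is at most $-\frac12\av{\log(1-\sigma_0^2s)}$. This is asymptotic to $\rho^2\chi^2/(8\av s)$ as $\rho\to0$.
\end{prop}
\begin{proof}
(i) The rule compares the projections of $v=y-\cT(G_u)u$ onto the spaces $\mathcal R([\mathcal O_L\ \ \cT(G_{f,j})])$. A periodic response differs from the response from rest by a free response. So each space equals $\mathcal R(\mathcal O_L)+\mathcal R(\cC(G_{f,j}))$, and its projector differs from $\cC(\tilde\Pi_j)$ by a projector of rank at most $\dim x_k$.

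For Gaussian data of bounded covariance, the difference of squared projections is therefore $v^\top\cC(\tilde\Pi_1-\tilde\Pi_2)v$ up to a term bounded in probability. Take a white Gaussian fault with power just above $\rho$. It is admissible with probability tending to one. The statistic divided by $L$ converges in probability to $b+O(\rho)$ in either mode. For small $\rho$ the same mode is thus selected in both cases.

(ii) The same reduction applies to the normalized innovations, with $\Pi_j$ in place of $\tilde\Pi_j$. Let $\sigma_0<\sigma<1$. Take the auxiliary law for mode $1$ with $\tilde F=F_1$ and $U=H(I-\sigma(\Pi_1-\Pi_2))H^*$. Under it, the statistic divided by $L$ converges to $\av{\|g_1\|^2s\,\Phi}-2\sigma\av s$. This is negative if $\Phi$ has power near $\rho$ and concentrates where $\chi$ is attained. The cost is $-\frac12\av{\log(1-\sigma^2s)}$. Apply Lemma~\ref{lem:change} with $\nu=0$, and let $\sigma\to\sigma_0$.
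\end{proof}

For two sensors, $b$ is the difference between the noise variances of the two outputs, so the condition in (i) is typical.

\section{EXAMPLES}
Both scenarios are evaluated analytically. Consider a first-order plant with two actuators, $K=0$, $\Sigma_e=I$ and
\[
G_u(z)=\begin{bmatrix}1&1\\1-az^{-1}&-(1-az^{-1})\end{bmatrix},\qquad0<a<1 .
\]
The modes are the two actuator faults. Their subsystem has a transmission zero at $z=a$. With $m=|1-a\mathrm e^{-\mathrm i\omega}|^2$, both gains satisfy $g^2=1+m$, and $s=4m/(1+m)^2$.

\textbf{Scenario~1.} The plant is known. Since $\av{1/m}=1/(1-a^2)$, \eqref{eq:limits} gives $E^\infty\sim\rho^2(1-a^2)/2$ for weak faults. In Proposition~\ref{prop:angle}(ii),
\[
\chi=\frac{4(1-a)^2}{1+(1-a)^2},\qquad\av s=\frac{4(2-a^2+a^4)}{(4+a^4)^{3/2}} .
\]
As $\rho\to0$, the ratio of the optimal exponent to that of the angle classifier is therefore at least of order $(1-a)^{-3}$. Take $a=0.95$, the location of the zero in the example of~\cite{source}. To leading order in $\rho$, the optimal exponent is at least $0.048\rho^2$, whereas the angle classifier achieves at most $1.72\cdot10^{-5}\rho^2$. The ratio exceeds $2700$, although the noise is white.

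\textbf{Scenario~2.} The plant is only known to lie in a compact class on which $\kappa>0$. By Theorem~\ref{thm:weak}, for sufficiently weak faults, $N=L$ healthy samples retain any fraction below $1/2$ of the known-plant exponent. With $N=9L$, they retain any fraction below $9/10$. Neither figure can be raised for all classes.

\section{CONCLUSIONS}
For compact classes of stable Gaussian plants and deterministic faults of bounded power and peak, the achievable error exponents of data-driven FI are exactly those satisfying~\eqref{eq:cond}, and quadratic statistics attain them. For a known plant and single faults, the optimal rule compares projections on fault signatures as in~\cite{source}, but with whitening, frequency weights and an offset. The results are asymptotic in the window length, and the tournament may be large for a rich class of plants. Sharp finite-window bounds, efficient optimal designs for such classes, and faults that depend on the realized input or noise remain open.

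\end{document}
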